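# Categorized Bandits in Finite Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with $M$ categories of $K$ arms, one category dominating the others. Jedor, Louëdec and Perchet gave asymptotic lower bounds $c_\mu\log T$ for three notions of dominance, and left open whether an algorithm with worst-case regret of order $\sqrt{MKT}$ can attain them. We show that it can. We then study the smallest factor $\rho$ such that one algorithm has regret at most $\rho\,c_\mu$ on every instance at a given horizon. Up to an additive $O(\log(MK\log T))$, this factor is $\log T+\Theta(M)$ under group-sparse dominance and $\log T+\Theta\big(\min(M,K)(1+\sqrt{\log T/K})\big)$ under strong dominance. Under first-order dominance, it is of order $\log T+K$, up to logarithmic factors on the second term.

## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly pulls one of several arms and collects a random reward. Her regret is what she loses by not knowing the best arm in advance. When the means obey a known structure, the best achievable regret grows like $c_\mu\log T$, where $c_\mu$ solves an optimization problem [9]. This is a statement about a limit, and it does not say at which horizons $c_\mu$ becomes relevant.

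The question matters for an online catalogue, where products are numerous and sorted into categories. Jedor, Louëdec and Perchet [12] modeled this by assuming that one category dominates the others. Under their strong dominance, $c_\mu$ involves only the arms of the best category and the *worst* arm of each other category. Their algorithm CatSE, however, pulls every arm of a category until the category is eliminated, and its guarantee can be of order $MK\log T$. They left open whether $c_\mu$ is attainable by a "non-asymptotic" algorithm, meaning one with worst-case regret of order $\sqrt{MKT}$. They also asked for a better exploration phase.

**Our results.** We give an algorithm, CatSV, whose regret is at most $(1+o(1))\,c_\mu\log T$ under each notion of dominance, with an explicit $o(1)$ that does not depend on the instance. A variant is both asymptotically optimal and minimax optimal, which answers the question above.

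We also prove lower bounds on the remainder. Write
$$n=MK,\qquad L=\log T,\qquad \ell=\log(nL),\qquad \psi=\min(M,K)\big(1+\sqrt{L/K}\big).$$
The best ratio of regret to $c_\mu$ that can be guaranteed over all instances with gaps at most one obeys the following bounds. Here $C$ is a universal constant, and the lower bounds assume $T\ge n^C$.

| Dominance | Lower bound | Upper bound |
|---|---|---|
| Group-sparse | $L-C\ell+M/C$ | $L+C\ell+CM$ |
| Strong | $L-C\ell+\psi/C$ | $L+C\ell+C\psi$ |
| First-order | $\max\{L-C\ell,\ K/C\}$ | $\min\{L+C(n\ell)^{1/3}L^{2/3}+Cn\ell,\ C(L+K\ell^2)\}$ |

**Related works.** Asymptotic optimality alone is known from general methods for structured bandits [4, 5]. Degenne et al. [5] give finite-time bounds and include categorized bandits among their examples. Wagenmaker and Foster [20] control the remainder by a coefficient that measures the cost of learning an optimal allocation. To our knowledge, none of these works gives an $O(\sqrt{MKT})$ guarantee here, or a remainder bounded by $c_\mu$ times a function of $M,K,T$ alone. Carlsson et al. [2] analyze two-level Thompson sampling under strong dominance. Their leading constant depends on the separation between categories and does not match the lower bound. Asymptotic and worst-case guarantees have been combined for unstructured bandits [17] and, up to logarithms, for linear bandits [16].

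We borrow several ideas. Finding a candidate at low confidence and then verifying it follows Karnin [14], and oversampling the candidate follows Jin et al. [13]. Testing the lowest mean of a group was studied in [15], and tests that pool adaptively chosen arms appear in [11, 19]. We also use MOSS [1], successive elimination [6] and Clarkson's reweighting argument [3].

## 2 Model

There are $M\ge2$ known categories of $K\ge2$ arms, and a known horizon $T\ge n$. The rewards of arm $i=(m,k)$ are i.i.d. with mean $\mu_i=\mu^m_k$ and 1-sub-Gaussian noise, independently across arms. For the analysis only, we label arms so that $\mu^m_1\ge\dots\ge\mu^m_K$ and category 1 dominates all the others. The best arm is $*=(1,1)$, the gaps are $\Delta_i=\mu_*-\mu_i$, and the regret $R_T$ is the sum of the gaps of the pulled arms. The universal constant $C$ may change from line to line.

**Relations of dominance.** We use the three orders of [12], from strongest to weakest.

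**Definition 1.** Let $x,y\in\mathbb R^K$ be the means of two categories, sorted in decreasing order. Then $x$ dominates $y$

- in the *group-sparse* sense if $x_1>x_K\ge0\ge y_1$;
- in the *strong* sense if $x_K\ge y_1$;
- in the *first-order* sense if $x_k\ge y_k$ for all $k$.

We denote by $\mathcal M_s,\mathcal M_0,\mathcal M_1$ the corresponding sets of instances with a unique best arm and **all gaps at most one**, as is the case for click-through rates.

**Example.** In a *needle* instance, one arm has mean $\Delta>0$ and all the others have mean $0$. All three relations hold.

## 3 Lower bounds

In this section the noise is standard Gaussian. Write $\|x\|_N^2=\sum_iN_ix_i^2$, with the convention $N_*=0$. The constant of Graves and Lai [9] is
$$c_\mu=\min\big\{\langle N,\Delta\rangle:\ N\ge0,\ \|\lambda-\mu\|_N^2\ge2\ \text{ for all }\lambda\in\Lambda(\mu)\big\},\tag{1}$$
where $\Lambda(\mu)$ contains the mean vectors $\lambda$ that have a dominating category and satisfy $\lambda_*=\mu_*<\max_i\lambda_i$. We study
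$$\rho_d=\inf_{\text{algorithms}}\ \sup_{\mu\in\mathcal M_d}\frac{\mathbb E_\mu[R_T]}{c_\mu},\qquad d\in\{s,0,1\}.$$
The three theorems below hold when $T\ge n^C$. All proofs are in the Appendix.

**Group-sparse dominance.** Here $c_\mu=\sum_{k\ge2}2/\Delta_{1,k}$ [12, Theorem 3.1].

**Theorem 3.1.** $\rho_s\ge L-C\ell+M/C$.

Although $c_\mu$ ignores the number of categories, it cannot describe the regret uniformly before $\log T$ is of order $M$.

**Strong dominance.** Here $c_\mu=\sum_{k\ge2}2/\Delta_{1,k}+\sum_{m\ge2}2/\Delta_{m,K}$ [12, Theorem 3.2].

**Theorem 3.2.** $\rho_0\ge L-C\ell+\psi/C$.

The term $\min(M,K)$ in $\psi$ is the cost of locating the best category. The term with $\sqrt L$ is the cost of not knowing which arm is the worst in each other category.

**First-order dominance.** In this case we work directly with (1).

**Theorem 3.3.** $\rho_1\ge\max\{L-C\ell,\ K/C\}$.

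The closed form for $M=K=2$ in [12, Theorem 3.3] does not hold in general. Take $\mu^1=(0,-\frac12)$ and $\mu^2=(-\frac1{100},-1)$, for which that formula gives $166$. If category 2 dominates under $\lambda$, then $\lambda^2_2\ge\min(0,\lambda^1_2)$. It follows that $N_{1,2}=N_{2,2}=16$, $N_{2,1}=0$ is feasible in (1), so $c_\mu\le24$.

## 4 Algorithms and upper bounds

### 4.1 Search and verification

CatSV interleaves two threads that share no samples. The *fast thread* searches for a candidate at low confidence and then verifies it. The *safe thread* advances slowly at high confidence. It maintains a price $p_i\ge\Delta_i$ for each arm, which limits the regret when the search goes wrong.

To *estimate an arm to accuracy $w$* is to average $\lceil2y/w^2\rceil$ fresh rewards, with $y=4L$ in the safe thread and $y=8\ell$ in the fast thread. The estimate $\hat\mu_i$ is *accurate* if its error is at most $w$. This fails with probability at most $2e^{-y}$. We use two procedures.

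*Refinement* on a set of arms $I$ starts from $p_i=2$ and runs stages of resolution $B=2,4,8,\dots$. A stage estimates each $i\in I$ to accuracy $w_i=\frac1{16}\sqrt{p_i/B}$, then sets
$$g_i=\max_{j\in I}(\hat\mu_j+w_j)-(\hat\mu_i-w_i),\qquad p_i\leftarrow g_i+1/B.$$

*Rank elimination* runs refinement on all arms, with all categories initially active. After each stage, it deactivates $m$ if, for some active $m'$ and some $k$, the $k$-th largest value of $\hat\mu_i+w_i$ in $m$ is below the $k$-th largest value of $\hat\mu_i-w_i$ in $m'$. It outputs $a$ when one category remains and the interval $\hat\mu_a\pm w_a$ lies strictly above all other intervals of that category.

The safe thread is rank elimination. It keeps refining the prices of inactive categories.

> **Algorithm 1: CatSV.** Let $P=(nL)^5$. In round $s=0,1,2,\dots$:
> 1. If $s\ge1$, run the stage $B=2^s$ of the safe thread.
> 2. Resume the fast thread, charging each pull at the current safe price. Pause it just before the charge of this round exceeds $P2^s$.
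>
> As soon as either thread outputs an arm, pull that arm until time $T$. If the fast thread gives up, skip step 2 from then on.

The fast thread has two more tools.

$\mathrm{Top}(I,\eta)$ runs MOSS on $I$ for $\lceil1280^2|I|/\eta^2\rceil$ steps and returns the arm played at a uniformly random step. $\mathrm{Bottom}(I,\eta)$ does the same with negated rewards.

$\mathrm{Test}(a,G)$ compares an arm $a$ with a group $G\not\ni a$. Let $q=\lceil L\rceil$ and $\beta^2=2(1+1/q)(L+2\log L)$. At step $t$, it chooses $A_t\in G$ by running MOSS on negated rewards, restarted in epochs of lengths $1,2,4,\dots$. It pulls $A_t$ once and pulls $a$ exactly $q$ times. Let $Y_t$ be the average of these $q$ rewards minus the reward of $A_t$. The test is passed once $S_t=Y_1+\dots+Y_t\ge\beta\sqrt t$.

When $a$ is optimal, the drift of $S_t$ is exactly the regret incurred. The test therefore never needs to identify the worst arm of $G$.

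### 4.2 Instance-dependent bounds

**Group-sparse dominance.** The fast thread has three steps.

1. In phase $r=1,2,\dots$, with $\eta=2^{-r}$, compute $u=\mathrm{Top}(\text{all arms},\eta)$ and estimate it to accuracy $\eta$. If $\hat\mu_u>\eta$, select the category of $u$ and move on.
2. In phase $r=1,2,\dots$, estimate the remaining arms of that category to accuracy $2^{-r}$. Discard those more than $2^{1-r}$ below the best estimate. Stop when one arm $a$ remains.
3. Run $\mathrm{Test}(a,\{i\})$ for every other arm $i$ of the category, and once with a virtual arm $i$ of constant reward $0$. Output $a$ when all tests are passed.

**Theorem 4.1.** For all $\mu\in\mathcal M_s$ and $T\ge n$,
$$\mathbb E[R_T]\le c_\mu(L+C\ell)+\frac{CMK}{\mu_*}\le c_\mu(L+C\ell+CM).$$

This matches Theorem 3.1.

**Strong dominance.** In phase $r$ of step 1, the fast thread now computes $u_m=\mathrm{Top}(m,\eta)$ and $v_m=\mathrm{Bottom}(m,\eta)$ for each active category, and estimates both to accuracy $\eta=2^{-r}$. It deactivates $m$ if $\hat\mu_{v_m}<\hat\mu_{u_{m'}}-2\eta$ for some active $m'\ne m$. It moves on when one category remains, and gives up if none does. Step 2 is unchanged. In step 3, the virtual test is replaced by $\mathrm{Test}(a,m)$ for every other category $m$.

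**Theorem 4.2.** For all $\mu\in\mathcal M_0$ and $T\ge n$,
$$\mathbb E[R_T]\le c_\mu(L+C\ell)+C\sum_{m=2}^M\frac{K+\sqrt{KL}}{\Delta_{m,K}}\le c_\mu(L+C\ell+C\psi).$$

Each suboptimal category enters only through its largest gap, even in the remainder. On a needle instance, the bound of [12, Theorem 4.2] is of order $MK(K+L)/\Delta$, while ours is of order $((M+K)L+MK)/\Delta$.

Together with Theorem 3.2, this gives a threshold. Let $M$ and $K$ grow with $T$, with $\log n=o(\log T)$. Then regret $(1+o(1))c_\mu\log T$ is achievable uniformly over $\mathcal M_0$ if and only if $\min(M,K)=o(\log T)$.

**First-order dominance.** The fast thread finds a candidate by rank elimination, this time dropping inactive categories from the refinement. It then plans an allocation and verifies the candidate on fresh samples. Appendix C.4 specifies two planners. One solves an empirical version of (1), and the other compares each category only with that of the candidate. CatSV uses the one with the smaller bound below, a choice that depends only on $M,K,T$.

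**Theorem 4.3.** For all $\mu\in\mathcal M_1$ and $T\ge n$,
$$\mathbb E[R_T]\le c_\mu\min\Big\{L+C(n\ell)^{1/3}L^{2/3}+Cn\ell,\ \ C(L+K\ell^2)\Big\}.$$

The first bound has the exact leading constant. The second matches Theorem 3.3 up to constants and the factor $\ell^2$.

### 4.3 Worst-case bound

**Theorem 4.4.** Modify CatSV so that, on reaching a round with $P2^s>\sqrt{nT}$, it runs MOSS on all arms until time $T$. Under each notion of dominance, the modified algorithm satisfies:

- $\mathbb E[R_T]\le C\sqrt{MKT}$ on every instance with gaps at most one, even with several best arms;
- the bounds of Theorems 4.1–4.3 whenever $c_\mu\le\sqrt{nT}/P$.

In particular, $\limsup_{T\to\infty}\mathbb E[R_T]/\log T\le c_\mu$ for every $\mu\in\mathcal M_d$.

## 5 Conclusion

The asymptotic lower bounds for categorized bandits can be attained together with minimax regret. Under group-sparse and strong dominance, we have also determined the optimal uniform remainder, up to constants and an additive $O(\ell)$.

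Under first-order dominance, the factor $\ell^2$ and the second-order term remain to be sharpened, and we do not claim that the planners run in polynomial time. We have not removed the condition on $c_\mu$ in Theorem 4.4. The conjecture of [12] on Murphy Sampling is not addressed here.

## A Proofs of lower bounds

Fix an algorithm with $\mathbb E_\mu[R_T]\le\rho c_\mu$ on $\mathcal M_d$. We may assume $\rho\le nL$, since otherwise the bounds hold. Note that $c_\mu\le\sum_{i\ne*}2/\Delta_i$ in every model.

We use standard change-of-measure tools [8, 18]. In particular, the Kullback–Leibler divergence between the laws of a stopped history under $\mu$ and $\lambda$ is $\sum_i\mathbb E_\mu[T_i](\mu_i-\lambda_i)^2/2$, where $T_i$ counts the pulls of $i$.

Let $L'=L-C_1\ell$ for a large universal $C_1$. The assumption $T\ge n^C$ ensures $L\ge30$ and $L'\ge0.9L$.

**Lemma 1.** Let $\mu\in\mathcal M_d$ have all nonzero gaps in $[\frac14,\frac12]$, and let $G$ be a set of suboptimal arms. Obtain $\lambda$ by raising one arm of $G$ to $\mu_*+1/L$ and the rest of $G$ to $\mu_*$. Suppose $\lambda\in\mathcal M_d$. Then:

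(a) $\sum_{i\in G}\mathbb E_\mu[T_i]\Delta_i^2\ge2L'$;

(b) if all gaps in $G$ equal $\frac14$, then under $\mu$ the set $G$ is pulled at least $\lfloor L\rfloor$ times with probability at least $5/6$.

*Proof.* We have $c_\mu\le8n$ and $c_\lambda\le2nL$. By Markov's inequality, $\mathbb P_\mu(T_*<T/2)$ and $\mathbb P_\lambda(T_*\ge T/2)$ are at most $C(nL)^3/T$. The Bretagnolle–Huber inequality gives
$$\sum_{i\in G}\mathbb E_\mu[T_i]\,(\Delta_i+1/L)^2/2\ge L-C\ell.$$
Since $\Delta_i+1/L\le(1+4/L)\Delta_i$, this proves (a).

For (b), stop at the $\lfloor L\rfloor$-th pull of $G$ or at time $T$. The divergence is at most $L/8$. Let $A$ be the event that $G$ gets fewer than $\lfloor L\rfloor$ pulls. Under $\lambda$, every arm outside $G$ has gap at least $1/L$, so Markov's inequality gives $\mathbb P_\lambda(A)\le e^{-L'}$. By data processing, $\mathbb P_\mu(A)L'\le L/8+\log2$, hence $\mathbb P_\mu(A)\le1/6$. ∎

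**Lemma 2.** Let instances $1,\dots,h$ each differ from a base instance $0$ by $\pm\varepsilon$ in a single arm, these $h$ arms being distinct. Stop the history so that they receive at most $n_0$ pulls in total. For functions $F_j\in[0,1]$ of the stopped history,
$$\frac1h\sum_j\mathbb E_j[F_j]\ge\frac1h\sum_j\mathbb E_0[F_j]-\frac\varepsilon2\sqrt{\frac{n_0}h}.$$

*Proof.* The divergences from instance $0$ sum to at most $n_0\varepsilon^2/2$. Apply Pinsker's and Jensen's inequalities. ∎

### A.1 Group-sparse dominance

Apply Lemma 2 to the first $n$ pulls, the base instance with all means $0$, and the $n$ needles of height $\frac14$. Let $F_j$ be the fraction of these pulls outside the category of needle $j$. The average of $\mathbb E_0[F_j]$ is $1-1/M\ge\frac12$, so some needle has $\mathbb E_j[F_j]\ge\frac38$.

Lemma 1(a), applied to each suboptimal arm of the needle's category, then gives
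$$\mathbb E[R_T]\ge8(K-1)L'+3MK/32.\tag{2}$$
Dividing by $c_\mu=8(K-1)$ proves Theorem 3.1.

### A.2 Strong dominance

Inequality (2) also holds for $d=0$, where $c_\mu=8(K+M-2)$. If $K\ge256L$, then $8(M-1)L'\le MK/32$. Hence $\rho\ge L'+\min(M,K)/256$, which suffices.

Suppose now that $K<256L$, and put $\varepsilon=\frac1{64}\sqrt{K/L}\le\frac14$. Start from a needle of height $\frac14$. In each suboptimal category, independently lower one uniformly random arm by $\varepsilon$. These arms have gap $\Delta'=\frac14+\varepsilon$. All the resulting instances have the same constant $c_\mu\le8(K+M)$.

Fix a category $m\ge2$ and the choices in the other categories. Take as base instance the one where no arm of $m$ is lowered. Stop at the $n_0$-th pull of $m$, where $n_0=\lfloor L\rfloor$, or at time $T$. Let $n_0F_j$ count the pulls of arms of $m$ other than $j$.

By Lemma 1(b), the average of $\mathbb E_0[F_j]$ is at least $\frac56(1-\frac1K)\ge\frac5{12}$. Lemma 2 loses at most $1/128$. So the arms of $m$ that were not lowered receive at least $n_0/3$ pulls on average.

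Now write $\Delta_i=\Delta_i^2/\Delta'+\Delta_i(\Delta'-\Delta_i)/\Delta'$. The last term is at least $\varepsilon/2$ on those arms. By Lemma 1(a), the average regret in category $m$ is at least $2L'/\Delta'+n_0\varepsilon/6$. Adding the regret in category 1 gives
$$\rho\ge L'+\frac{(M-1)\,n_0\,\varepsilon}{48(K+M)}\ge L'+\frac{\min(M,K)}C\sqrt{\frac LK}.$$
Since $\sqrt{L/K}\ge1/16$, Theorem 3.2 follows.

### A.3 First-order dominance

On a needle of height $\frac14$, Lemma 1(a) applies to every suboptimal arm separately. As $c_\mu\le8(n-1)$, we get $\rho\ge L'$.

For the other bound, let $\eta=1/(8n^2)$ and $\gamma=\eta^2/K$. In the base instance, categories 1 and 2 both have means $\nu_1=0$ and $\nu_k=-\frac12-\frac k{4K}$ for $k\ge2$. All other means are $-\frac34$. For $m\in\{1,2\}$ and $k\ge2$, the instance $\mu^{(m,k)}\in\mathcal M_1$ raises arm $(m,1)$ by $\gamma$ and arm $(m,k)$ by $\eta$. Its dominating category is $m$.

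We first bound its constant. Give weight $8/\eta^2$ to arms $(1,k)$ and $(2,k)$, and weight $512K^2$ to the other suboptimal arms. Suppose $\lambda$ has the same mean on the best arm and $\|\lambda-\mu^{(m,k)}\|_N^2<2$. Then every mean moves by less than $1/(16K)$, and those two means move by less than $\eta/2$. The ranks inside categories 1 and 2 are preserved, and $m$ still wins at rank $k$. So only $m$ can dominate, its best arm is unchanged, and $\lambda$ is not an alternative. The weights are therefore feasible, and the constant is at most $C/\eta^2$.

Stop at time $t_0=1/(16\gamma^2)\le T$, or earlier once the arms other than $(1,1)$ and $(2,1)$ have received $n_0=1/(16\gamma)$ pulls. The average divergence from the base instance is at most
$$\frac{t_0\gamma^2}2+\frac{n_0\eta^2}{4(K-1)}\le\frac1{16}.$$

Let $A_m$ be the event that, by this time, those $n_0$ pulls were made or arm $(3-m,1)$ was pulled at least $t_0/4$ times. One of $A_1,A_2$ always occurs. By Pinsker's inequality, some $\mu^{(m,k)}$ gives $A_m$ probability at least $\frac12-\sqrt{1/32}>\frac14$. On $A_m$, its regret is at least $1/(64\gamma)$. Hence $\rho\ge\eta^2/(C\gamma)=K/C$.

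## B Properties of the first-order constant

From now on $c=c_\mu$. In this appendix we translate the means so that $\mu_*=0$.

The *rivals* of an arm $a$ are the other arms of its category and the other categories. For an arm rival $i$ and a category rival $m$, let
$$\Lambda_i=\{\lambda:\lambda_a=0,\ \lambda_i\ge0\},\qquad\Lambda_m=\{\lambda:\lambda_a=0,\ m\text{ dominates every category}\}.$$
Put $D_j(N,g)=\inf_{\lambda\in\Lambda_j}\|\lambda+g\|_N$, with $N_a=0$. Define $\tilde D_m$ in the same way, requiring only that $m$ dominate the category of $a$.

These functions are 1-Lipschitz in $g$ for $\|\cdot\|_N$. Their squares are concave and homogeneous in $N$. The function $\tilde D_m$ depends on two categories only.

For $a=*$, the constraints of (1) are equivalent to $D_j(N,\Delta)\ge\sqrt2$ for all rivals $j$. Indeed, $\Lambda(\mu)\subset\bigcup_j\Lambda_j$. Conversely, the closure of $\Lambda(\mu)$ contains each $\Lambda_m$, as well as a point of each $\Lambda_i$ nearest to $\mu$.

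**Lemma 3.** For $m\ge2$, let $H_m=\min_k\Delta_{m,k}/(\Delta_{m,k}-\Delta_{1,k})^2\ge1$, and let $H=\max\{1/\Delta_{1,2},H_2,\dots,H_M\}$. In all three models, $2H\le c$. Under first-order dominance, $2\sum_{m\ge2}H_m\le c$, and in particular $M\le c$.

*Proof.* The arm rivals give $\sum_{k\ge2}2/\Delta_{1,k}\le c$. Under strong or group-sparse dominance, $H_m\le1/\Delta_{m,1}\le1/\Delta_{1,2}$. Under first-order dominance, copying $\mu^1$ into category $m$ gives a point of $\Lambda_m$. So a feasible $N$ satisfies $\sum_kN_{m,k}(\Delta_{m,k}-\Delta_{1,k})^2\ge2$, and therefore $\sum_kN_{m,k}\Delta_{m,k}\ge2H_m$. ∎

The gaps $\Delta_{m,1}$ can be much smaller than $1/c$. The next lemma shows that this does not inflate the allocation.

**Lemma 4.** Every minimizer $N$ of (1) satisfies $\sum_iN_i\le2c^2$.

*Proof.* Let $J=\{m\ge2:\Delta_{m,1}<1/c\}$. Since $\Delta_{m,k}\ge\Delta_{1,2}$ for $k\ge2$, all suboptimal arms other than $(m,1)$, $m\in J$, have gap at least $1/c$. Their total weight is thus at most $c^2$.

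Obtain $N'$ by capping $N_{m,1}$ at $\max_{k\ge2}N_{m,k}$ for each $m\in J$. It suffices to show that $\sigma=\langle N-N',\Delta\rangle\in[0,c)$ is zero.

Fix $m\ge2$ and $\lambda\in\Lambda_m$. Replace $\lambda$ by $\min(\lambda,0)$. Then replace $\lambda^m$ by $\max(\lambda^m,\mu^m)$, and every other $\lambda^{m'}$ by $\min(\lambda^{m'},\mu^{m'})$. The vector stays in $\Lambda_m$, no coordinate moves away from $\mu$, and $\max\lambda^m=0$.

Consider a category $m'\ne m$ whose first weight was reduced, and drop the index $m'$. Its first arm has the largest mean and the largest weight under $N'$. If the largest coordinate $\lambda_k$ exceeds $\lambda_1$, swap the two. This reduces $\|\lambda-\mu\|_{N'}^2$ by
$$(\lambda_k-\lambda_1)\big[N'_1(2\mu_1-\lambda_1-\lambda_k)-N'_k(2\mu_k-\lambda_1-\lambda_k)\big]\ge0.$$
Then raise the first coordinate to $\mu_1\le0$. Only the largest value of the category changes, so $m$ still dominates.

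After these changes, $(m,1)$ is the only arm with reduced weight on which $\lambda$ and $\mu$ may differ. Hence
$$2\le\|\lambda-\mu\|_N^2\le\|\lambda-\mu\|^2_{N'}+(N-N')_{m,1}\Delta_{m,1}^2\le\|\lambda-\mu\|_{N'}^2+\sigma/c.$$
The constraints of the arm rivals are unaffected, so $N'/(1-\frac\sigma{2c})$ is feasible. Its cost $(c-\sigma)/(1-\frac{\sigma}{2c})$ is below $c$ unless $\sigma=0$. ∎

**Lemma 5.** There are weights $N^\circ$ and positive numbers $b_1,\dots,b_M$ with $\sum_mb_m\le4c$ such that
$$\sum_kN^\circ_{m,k}(\Delta_{m,k}+1/b_m)\le b_m\ \text{ for all }m,\qquad\tilde D_m(N^\circ,\Delta)\ge1\ \text{ for all }m\ge2.$$

*Proof.* Let $N$ minimize (1), and let $u_m=\sum_kN_{m,k}\Delta_{m,k}$. Set $N^\circ_{1,k}=\sum_mN_{m,k}$ for $k\ge2$, and $b_1=2c$. For $m\ge2$, set $N^\circ_{m,k}=N_{m,k}\mathbf 1\{\Delta_{m,k}\ge1/u_m\}$ and $b_m=2u_m$. The first inequality is immediate for $m\ge2$. For $m=1$, it follows from $2/c\le\Delta_{1,k}\le\Delta_{m',k}$ for $k\ge2$ and all $m'$.

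Let $\lambda_*=0$ and let $\lambda^m$ dominate $\lambda^1$. Cap $\lambda$ at $0$. Raise to $0$ the arms of $m$ with gap below $1/u_m$. In every other category, put $\lambda_k^{m'}=\min(\mu^{m'}_k,\lambda^1_k)$. The result $\lambda'$ lies in $\Lambda_m$.

The raised arms contribute at most $1$ to $\|\lambda'-\mu\|_N^2$. Each arm $(m',k)$ moves no more than arm $(1,k)$, because $\mu^{m'}_k\le\mu^1_k$. Thus $2\le\|\lambda'-\mu\|_N^2\le\|\lambda-\mu\|^2_{N^\circ}+1$. ∎

## C Regret upper bounds of CatSV

### C.1 Common tools

With $k$ arms, 1-sub-Gaussian noise and horizon $t$, MOSS has expected regret at most $39\sqrt{kt}+\sum_i\Delta_i$ [18, Theorem 9.1]. With gaps at most one, its regret is therefore at most $40\sqrt{kt}$ for every $t$.

So the mean of $\mathrm{Top}(I,\eta)$ is within $\eta/32$ of the best mean in $I$ in expectation, and within $\eta$ with probability at least $31/32$. The symmetric statement holds for Bottom.

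**Lemma 6.** Suppose $I$ contains a best arm and all estimates are accurate. Put $\Delta_i^B=\Delta_i+1/B$. After the stage of resolution $B$,
$$w_i\le\tfrac18\sqrt{\Delta_i^B/B},\qquad0\le g_i-\Delta_i\le\tfrac12\sqrt{\Delta_i^B/B},\qquad\Delta_i^B\le p_i\le2\Delta_i^B.$$
In particular, for weights $N$ supported on $I$,
$$\|g-\Delta\|_N^2\le\langle N,p\rangle/(4B).\tag{3}$$
On each arm, the stage has regret at most $CyB$ and makes between $B$ and $CyB^2$ pulls.

*Proof.* By induction, the previous price lies in $[\Delta_i^B,4\Delta_i^B]$ and is at most $4$. This gives the bounds on $w_i$, on the regret and on the pulls. As $2w_j\le\Delta_j^B/4$, the maximum in the definition of $g_i$ lies in $[\mu_*,\mu_*+\frac1{4B}]$. Hence $0\le g_i-\Delta_i\le\frac1{4B}+2w_i$, and the rest follows. ∎

**Lemma 7.** With accurate estimates, rank elimination never deactivates category 1 and can only output a best arm. If the best arm is unique, it deactivates $m$ once $B\ge H_m$, and it stops at a stage with $B\le c$.

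*Proof.* The first claim holds because each interval contains its mean and category 1 wins at every rank.

The interval of arm $i$ lies within $\mu_i\pm\phi(\Delta_i)$, where $\phi(x)=\frac14\sqrt{(x+1/B)/B}$. Both functions $x\pm\phi(x)$ are increasing. So $m$ is deactivated if $\Delta_{m,k}-\Delta_{1,k}>2\phi(\Delta_{m,k})$ for some $k$.

Take $k$ attaining $H_m$, and $B\ge H_m$. Then $1/B\le\Delta_{m,k}$, so $2\phi(\Delta_{m,k})\le(\Delta_{m,k}-\Delta_{1,k})/\sqrt2$. The same computation separates the best arm once $B\ge1/\Delta_{1,2}$. The last stage therefore has $B\le2H\le c$. ∎

Now consider the fast thread run alone for at most $T$ pulls. Let $R$ be its regret and $\tau$ its number of pulls. Let $\mathcal E$ be the event that all its estimates are accurate and, in the first-order case, that (6) below holds with $t=8\ell$ for all tested rivals.

Before the first inaccurate estimate, the $r$-th phase, stage or guess of any procedure uses at least $2^r$ pulls. Hence at most $CnL^2$ estimates are begun by then, and a union bound gives $\mathbb P(\mathcal E^c)\le C/P$.

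**Lemma 8.** Suppose the fast thread outputs a suboptimal arm with probability at most $C/T$, never gives up on $\mathcal E$, and satisfies
$$\mathbb E[R\mathbf 1_{\mathcal E}]\le C(nL)^3c,\qquad\mathbb E[\tau\mathbf 1_{\mathcal E}]\le C(nL)^3c^2.\tag{4}$$
Then CatSV satisfies $\mathbb E[R_T]\le\mathbb E[R\mathbf 1_{\mathcal E}]+Cc$.

*Proof.* Let $\mathcal G$ be the event that all estimates of the safe thread are accurate, so that $\mathbb P(\mathcal G^c)\le C/T$. The event $\mathcal G^c$ and a wrong output together contribute at most $C$ to the regret, and $c\ge2$. It remains to bound the regret on $\mathcal G$ before an arm is output.

On $\mathcal G$, prices exceed gaps, so round $s$ has regret at most $(P+CnL)2^s$. By Lemma 7, only rounds with $2^s\le c$ occur. Hence $\mathcal G\setminus\mathcal E$ contributes at most $CPc\,\mathbb P(\mathcal E^c)\le Cc$.

On $\mathcal G\cap\mathcal E$, the fast thread has regret at most $R$. If round $s+1$ begins, the charge in round $s$ was at least $P2^s/2$. By Lemma 6, this charge is at most $2(R+2^{-s}\tau)$. So $2^s\le8R/P+\sqrt{8\tau/P}$, and the safe thread has regret at most $CnL(R/P+\sqrt{\tau/P})$. By (4) and Jensen's inequality, this contributes at most $Cc$. ∎

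**Lemma 9.** Run $\mathrm{Test}(a,G)$ for at most $T$ steps, with $k=|G|\le K$.

(a) If $\mu_a\le\min_{i\in G}\mu_i$, the test is passed with probability at most $C/T$.

(b) If $a=*$ and $\Delta=\max_{i\in G}\Delta_i$, its expected regret is at most $\big(2L+C\ell+C\sqrt{(k-1)L}\big)/\Delta$. Its expected number of pulls is at most $CL(L+k)/\Delta^2$.

*Proof.* The noise $\zeta_t$ of $Y_t$ is conditionally sub-Gaussian with variance proxy $1+1/q\le2$.

(a) Here $S_t\le\zeta_1+\dots+\zeta_t$. We use peeling, as in [7]. Put $x=L+2\log L$, and cover $[1,T]$ by at most $CL^2$ intervals of ratio $1+1/x$. By the maximal inequality, the boundary is crossed in a given interval with probability at most $e^{-x/(1+1/x)}\le e^{1-x}$. The total is at most $C/T$.

(b) Let $\nu$ be the number of steps, $u=\sqrt{\mathbb E\nu}\ge1$, and $r$ the expected regret. Optional stopping gives $r=\mathbb ES_\nu$. Moreover, $S_\nu\le\beta\sqrt\nu+1+\zeta_\nu$, and
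$$\mathbb E\zeta_\nu\le\log\mathbb E\sum_{t\le\nu}e^{\zeta_t}\le1+2\log u.$$
So $r\le\beta u+o$, where $o=2+2\log u$.

The expected regret of MOSS on the negated rewards is $\Delta u^2-r$. Whether an epoch begins is decided before its samples are drawn, and cutting it short only lowers its regret. Therefore
$$\Delta u^2-r\le\sum_{j\ge0}\mathbb P(\nu\ge2^j)\,40\sqrt{k2^j}\le C\sqrt k\,u,$$
and the left side is zero when $k=1$. With $b=\beta+C\sqrt{k-1}$, we obtain
$$\Delta u^2\le bu+o.\tag{5}$$

As $o\le2u$, we get $u\le(b+2)/\Delta$. This bounds the expected number of pulls $(q+1)u^2$, and it shows that $o\le C\ell/\Delta$. Inequality (5) also gives $u\le b/\Delta+o/b$. Hence $r\le\beta b/\Delta+2o$, and we conclude with $\beta^2\le2L+C\ell$. ∎

### C.2 Group-sparse dominance

*Step 1.* Given the past, phase $r$ makes at most $C(n+\ell)4^r$ pulls. Its expected regret is at most $C(n+\ell)2^r$, because $\mathbb E\Delta_u\le2^{-r}$. With accurate estimates, an accepted arm has positive mean and so belongs to category 1.

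Once $3\cdot2^{-r}<\mu_*$, a phase has an accurate estimate and yet fails to accept with probability at most $1/32$. Summing the geometric series, step 1 contributes at most $C(n+\ell)/\mu_*$ to $\mathbb E[R\mathbf 1_{\mathcal E}]$ and at most $C(n+\ell)/\mu_*^2$ to $\mathbb E[\tau\mathbf 1_{\mathcal E}]$. Note that $\Delta_{1,k}\le\mu_*$, so $K/\mu_*\le c$.

*Step 2.* On $\mathcal E$, the best arm survives, and arm $i$ is discarded once $4\cdot2^{-r}<\Delta_i$. The regret is at most $C\ell c$ and the number of pulls at most $C\ell c^2$.

*Step 3.* Its samples play no part in $\mathcal E$, and $a=*$ on $\mathcal E$. By Lemma 9(b), it contributes at most $c(L+C\ell)$ to the regret, since the virtual test pulls no suboptimal arm. It contributes at most $CL^2c^2$ pulls.

A suboptimal candidate in category 1 must pass the test against $*$. A candidate outside category 1 has nonpositive mean and must pass the virtual test. Lemma 9(a) applies in both cases. Lemma 8 now gives Theorem 4.1.

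### C.3 Strong dominance

With accurate estimates, category 1 is never deactivated, since $\mu_{v_1}\ge\mu_{u_m}$ for $m\ge2$. Let $r_m$ be the first phase with $6\cdot2^{-r}<\Delta_{m,K}$. From that phase on, with accurate estimates, $m$ is deactivated whenever $u_1$ and $v_m$ are within $\eta$ of their targets. The probability that $m$ enters phase $r\ge r_m$ with all earlier estimates accurate is thus at most $16^{-(r-r_m)}$.

An active category receives at most $C(K+\ell)4^r$ pulls in phase $r$. We charge the pulls of category 1 to any other active category $m$, using $\Delta_{1,k}\le\Delta_{m,K}$. So step 1 contributes at most
$$C(K+\ell)\sum_{m\ge2}\Delta_{m,K}^{-1}\ \text{ to }\ \mathbb E[R\mathbf 1_{\mathcal E}],\qquad C(K+\ell)\sum_{m\ge2}\Delta_{m,K}^{-2}\ \text{ to }\ \mathbb E[\tau\mathbf 1_{\mathcal E}].$$

Step 2 is as before. By Lemma 9(b), step 3 contributes at most $CL(L+K)c^2$ pulls, and regret at most
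$$\sum_{k\ge2}\frac{2L+C\ell}{\Delta_{1,k}}+\sum_{m\ge2}\frac{2L+C\ell+C\sqrt{KL}}{\Delta_{m,K}}.$$

A suboptimal candidate must pass the test against $*$ or against category 1, so Lemma 9(a) applies. Lemma 8 gives the first inequality of Theorem 4.2.

For the second, $\sum_{m\ge2}1/\Delta_{m,K}$ is at most $c$, and also at most $M/\Delta_{1,K}\le Mc/K$.

### C.4 First-order dominance

**Search.** The thread gives up if no category remains active. On $\mathcal E$, Lemmas 3, 6 and 7 show that rank elimination returns $a=*$. Its regret is at most $CK\ell(c+\sum_mH_m)\le CK\ell c$, and it makes at most $CK\ell c^2$ pulls.

**Verification.** Suppose we are given weights $N$ and a family of distances $D_j$ (or $\tilde D_j$), each depending on at most $h$ arms. Let $S=\sum_iN_i$, and define $\theta$ and $x$ by
$$\theta(t)=\sqrt h+\sqrt{2t}+\sqrt{2t/L},\qquad\sqrt{2x}=\theta(L)+\theta(8\ell)+1.$$
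Pull each $i\ne a$ exactly $\lceil xN_i\rceil$ times, and pull $a$ exactly $\lceil xLS\rceil$ times. Let $\hat g_i$ be the average reward of $a$ minus that of $i$. The candidate passes if $\sqrt xD_j(N,\hat g)>\theta(L)$ for all $j$. Otherwise the thread gives up.

A vector of $h$ independent centered 1-sub-Gaussian variables has norm above $\sqrt h+\sqrt{2t}$ with probability at most $e^{-t}$ [10]. Let $g^a_i=\mu_a-\mu_i$. Treating the error on $a$ separately, we get for each $j$, with probability at least $1-3e^{-t}$,
$$\sqrt x\,\big|D_j(N,\hat g)-D_j(N,g^a)\big|\le\theta(t).\tag{6}$$

If $a$ is suboptimal, then $D_j(N,g^a)=0$ for one rival: arm $*$ if $a$ is in category 1, and category 1 otherwise. When this rival is in the family, $a$ passes with probability at most $3/T$.

If $a=*$ and $D_j(N,\Delta)\ge\sqrt2$ for all $j$, then $a$ passes on $\mathcal E$. The regret and the number of pulls are at most, respectively,
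$$x\langle N,\Delta\rangle+n\quad\text{and}\quad x(L+1)S+n,\qquad\text{where }x\le\big(\sqrt L+C\sqrt{h+\ell}\big)^2.\tag{7}$$
Recall that $n\le Kc$ by Lemma 3.

**First planner.** Let $\varepsilon=\min\{\frac14,(n\ell/L)^{1/3}\}$. Run a new refinement on all arms. After the stage $B$, compute
$$v_B=\min\big\{\langle N,p\rangle:\ D_j(N,g)\ge\sqrt2+\varepsilon\text{ for all rivals }j\big\}.$$
At the first $B$ with $v_B\le\varepsilon^2B$, verify $a$ with a minimizer $N$, all the $D_j$, and $h=n$.

We work on $\mathcal E$. By (3), the chosen $N$ has $D_j(N,\Delta)\ge\sqrt2$ for all $j$.

Let $N^*$ minimize (1), and let $B\ge c/\varepsilon^2$. Lemmas 4 and 6 and the Cauchy–Schwarz inequality give
$$\langle N^*,p\rangle\le c+\frac32\cdot\frac{2c^2}B+\frac12\sqrt{\frac{2c^3}B}\le(1+2\varepsilon)c.$$
By (3), $D_j(N^*,g)\ge\sqrt2-\varepsilon$. Rescaling $N^*$ shows that $v_B\le(1+C\varepsilon)c$.

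The planner therefore stops with $B\le Cc/\varepsilon^2$. Its value is at most $(1+C\varepsilon)c$, because stopping at $B<c/\varepsilon^2$ forces $v_B<c$. Also $S\le Bv_B\le Cc^2/\varepsilon^2$, as $p_i\ge1/B$.

By Lemma 6 and (7),
$$R\le Cn\ell c/\varepsilon^2+(1+C\varepsilon)\,c\,\big(\sqrt L+C\sqrt{n+\ell}\big)^2\le c\big(L+C(n\ell)^{1/3}L^{2/3}+Cn\ell\big),$$
and $\tau\le C(n\ell\varepsilon^{-4}+nL^2\varepsilon^{-2})c^2\le C(nL)^3c^2$. Lemma 8 gives the first bound of Theorem 4.3.

**Second planner.** Try as guesses $b$ the successive powers of two that are at least $M$. For each guess, start one new refinement per category, on that category together with $a$. Give the category of $a$ the budget $B_m=b$. Give each other category the smallest power of two $B_m\ge b/M$. Then repeat the following $J=2\lceil\log_2M\rceil$ times.

1. Advance the refinement of each category $m$ to resolution $16B_m$. This supplies $g$ and $p$ on that category.
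2. Find weights $N$ and a set $U$ of rival categories such that
$$\sum_kN_{m,k}\,p_{m,k}\le2B_m\ \text{ for all }m,\qquad\langle N,p\rangle\le2b,\qquad\sum_{m\in U}B_m<b,$$
and $\tilde D_m(N,g)\ge\frac34$ for all rival categories $m\notin U$. If there are none, move to the next guess.
3. Double $B_m$ for each $m\in U$.

If all $J$ iterations succeed, let $\bar N$ be the average of their weights. Verify $a$ with the weights $16\bar N$, the distances $\tilde D_m$, and $h=2K$. Then run $\mathrm{Test}(a,\{i\})$ for each arm rival $i$, and output $a$ if everything is passed. By (6) and Lemma 9(a), a suboptimal arm is output with probability at most $C/T$.

We work on $\mathcal E$. By (3), weights obeying the first constraint have squared estimation error at most $1/32$ on each category. So $|\tilde D_m(N,g)-\tilde D_m(N,\Delta)|\le\frac14$.

If $b\ge4c$, every iteration succeeds. To see this, take $N^\circ$ and $b_m$ from Lemma 5, let $U=\{m:B_m<b_m\}$, and set $N^\circ$ to zero on $U$. Category 1 is not in $U$, and $\sum_{m\in U}B_m<4c\le b$. For $m\notin U$, Lemma 6 gives $\sum_kN^\circ_{m,k}p_{m,k}\le2b_m\le2B_m$. The total is at most $8c\le2b$, and $\tilde D_m\ge\frac34$ follows from the error bound. Hence the last guess satisfies $b\le8c$.

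Consider the successful guess. A category in $U$ has budget below $b$. That budget starts at $b/M$ or more and doubles at each visit, so each category lies in $U$ in at most $J/2$ iterations. In the other iterations, $\tilde D_m(N,\Delta)\ge\frac12$. By concavity, $\tilde D_m(16\bar N,\Delta)^2\ge2$ for all $m\ge2$.

Moreover, $\langle16\bar N,\Delta\rangle\le32b$. No budget exceeds $b$, so all prices are at least $1/(16b)$, and $S\le Cb^2$.

For any guess, the budgets initially sum to at most $3b$, and their sum grows by less than $b$ per iteration. By Lemma 6, the guess has regret at most $CK\ell Jb$ and makes at most $CK\ell Jb^2$ pulls.

Summing over guesses and adding (7) and Lemma 9(b), we get
$$\mathbb E[R\mathbf 1_{\mathcal E}]\le Cc(L+K\ell^2),\qquad\mathbb E[\tau\mathbf 1_{\mathcal E}]\le C(nL)^3c^2.$$
Lemma 8 gives the second bound of Theorem 4.3.

### C.5 Worst-case regret

The bounds on the probability of a wrong output did not use uniqueness of the best arm, and neither did Lemma 6. On the event $\mathcal G$ of Lemma 8, round $s$ has regret at most $CP2^s$. The rounds before the switch therefore cost at most $C\sqrt{nT}$. MOSS adds at most $40\sqrt{nT}$, while $\mathcal G^c$ and a wrong output add at most $C$.

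If $c\le\sqrt{nT}/P$, Lemma 7 shows that the switch never occurs on $\mathcal G$. The proof of Lemma 8 then applies unchanged. For a fixed instance, this condition holds for all large $T$, which proves Theorem 4.4.
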